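## TERMINATION OF SEQUENTIAL TESTS BASED ON POSTERIOR ODDS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Two composite hypotheses are compared by sampling until their Bayes factor leaves a fixed interval. The data are i.i.d., with a distribution $F$ that need belong to neither hypothesis. The priors are proper, and either $F$ has a density with respect to the dominating measure or the likelihood is bounded at each sample point. Otherwise the models and priors are arbitrary.

The sample size $N$ is shown to have finite mean if a set of parameters of positive prior probability fits $F$ better, in the Kullback–Leibler sense, than every density common to certain closures of the two hypotheses. It is exponentially bounded if the log likelihood at these parameters also has an exponentially bounded lower tail. The two hypotheses may fit equally well. If the closures are disjoint, no condition on fit or moments is needed, and the exponential bound is uniform in the priors.

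The remaining case is worked out for smooth finite-dimensional models with unique, nondegenerate best fits and exponential moments. For sufficiently wide stopping bounds, $\ln F(N>n)$ is then asymptotic to $-\Gamma\ln^2 n$ or to $-\gamma\ln n$, with constants that are identified, or else $F(N=\infty)>0$.

**1. Introduction.** The observations $X,X_1,X_2,\dots$ are independent with law $F$ on a measurable space $\mathcal X$. We write $F(\cdot)$ and $E$ for probability and expectation. Hypothesis $i$ ($i=0,1$) consists of densities $p(x|\theta)$, $\theta\in\Theta_i$, with respect to a $\sigma$-finite measure $\mu$, together with a prior $P_i$. Put $q_\theta=p(\cdot|\theta)p^*$, where $p^*$ is a positive normalizing function, and

$$Z_n^i=\int_{\Theta_i}\prod_{j=1}^n q_\theta(X_j)\,dP_i,\qquad L_n=\ln (Z_n^1/Z_n^0).\tag{1.1}$$

The function $p^*$ cancels from $L_n$. Given $a<0<b$, let $N$ be the first $n$ at which $e^aZ_n^0<Z_n^1<e^bZ_n^0$ fails. We ask whether $N$ is finite, and how heavy its tail is.

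For simple hypotheses the answer is Stein's (1946) lemma: $N$ is exponentially bounded unless the two densities agree a.e. $[F]$. For composite hypotheses $L_n$ is not a random walk. Berk (1970a) obtained large-deviation results for posterior distributions in incorrect exponential and continuous models, and Berk (1970b) gave conditions for termination and exponential boundedness of tests based on exchangeable models. The main difficulty arises when both hypotheses fit equally well, since $L_n/n$ may then tend to zero.

Wijsman (1967, 1971, 1977) and Lai (1975) treated this difficulty for invariant tests, mainly by relating $L_n$ to a finite-dimensional sample mean. Wijsman called $F$ *obstructive* if $N$ fails to be exponentially bounded for some stopping bounds. Rootzén and Simons (1977) settled invariant tests when one of the hypotheses is true. We know of no earlier result for arbitrary models and priors under an incorrect model.

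A heuristic argument suggests the answer. Let $\mathcal X$ be finite and let $v$ be the vector of counts. On a large scale, $\ln Z^i$ resembles $\sup_\theta\sum_x v_x\ln q_\theta(x)$, whose gradient is $\ln q_\theta$ for some $\theta\in\Theta_i$. Suppose the test is nearly certain to continue for a long time. Then $\ln Z^1-\ln Z^0$ is bounded on a large set of count vectors, so the two gradients nearly agree. The data are therefore being explained by a density that belongs to both hypotheses. This cannot persist if some other density explains them better.

In a general model, posterior distributions need not concentrate near the best-fitting parameters (Grünwald and Langford (2007)), and densities may hide mass in tall, narrow peaks. Our proof makes no use of posterior consistency. It yields the inequality

$$F(N>n,\ Z_n^i\ge e^{n\kappa})\le c\rho^n,\qquad \rho<1,\tag{1.2}$$

whenever $\kappa$ exceeds the best expected log likelihood of a density common to the closures of the two hypotheses. The constants do not depend on the priors.

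Section 2 reduces the problem to count vectors. Section 3 proves (1.2) and the termination theorem. Section 4 identifies the closures for uniformly integrable and for continuous models, and shows that the threshold in (1.2) is exact for these. Section 5 finds the obstructive distributions of smooth models and the corresponding tails of $N$. Section 6 gives examples.

1.1 *Definitions and assumptions.* (a) $p$ is finite and jointly measurable, and $P_0,P_1$ are probability measures.

(b) $p^*$ is chosen so that $Eq_\theta(X)\le1$ for all $\theta$. If $F\ll\mu$, one may take $p^*=(dF/d\mu)^{-1}$. If $p(x|\theta)\le h(x)<\infty$ with $h$ measurable, one may take $p^*=1/(1+h)$ for any $F$. An unbounded likelihood with singular $F$, such as a scale model with tied data, may violate this assumption.

(c) $l(x|\theta)=\ln q_\theta(x)$. For integrable $g\ge0$, $\lambda(g)=E\ln g(X)\in[-\infty,\infty)$, and $\lambda(\theta)=\lambda(q_\theta)$.

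(d) A *partition* $\mathcal E=(E_1,\dots,E_k)$ is finite and measurable, with $f_j=F(E_j)>0$. The *cell vector* of $g$ is $(\int_{E_j}g\,dF)_{j\le k}$. In Sections 2–4, $|\cdot|$ denotes the $\ell^1$ norm of a vector.

(e) $g$ is an *$M$-trimming* of $q$ if $q\wedge M\le g\le q$. For a parameter set $A$, the *closure* $K(A)$ consists of the $g\in L^1(F)$ with the following property: for every partition, every $M$ and every $\eta>0$, some $M$-trimming of some $q_\theta$, $\theta\in A$, has cell vector within $\eta$ of that of $g$.

Thus $K(A)$ is a weak closure in which arbitrarily tall peaks may be cut down, somewhat as in the biting lemma of Brooks and Chacon (1980). Passing to common refinements shows that $K(A\cup B)=K(A)\cup K(B)$.

(f) $K_i=K(\Theta_i)$, $K=K_0\cap K_1$, and $\lambda^\circ=\sup\{\lambda(g):g\in K\}$, with $\sup\emptyset=-\infty$.

(g) A variable $Y$ is *exponentially bounded* if $Ee^{t|Y|}<\infty$ for some $t>0$.

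**2. Preliminaries.** Given $\mathcal E$ and $M$, call $y\in[0,\infty)^k$ *$\eta$-shared* if, for each $i$, it is within $\eta$ of the cell vector of an $M$-trimming of some $q_\theta$, $\theta\in\Theta_i$. Put $\ell(y)=\sum f_j\ln(y_j/f_j)$. We first show that a single partition detects the size of $\lambda^\circ$.

LEMMA 2.1. (i) *If $K$ is empty, then for some $\mathcal E$, $M$ and $\eta>0$ no vector is $\eta$-shared.*

(ii) *If $\kappa$ is real and $\lambda(g)<\kappa$ for all $g\in K$, then for some $\mathcal E$, $M$ and $\eta>0$ every $\eta$-shared $y$ has $\ell(y)<\kappa-\eta$. In particular, $\lambda^\circ<\kappa$.*

PROOF. Suppose the conclusion fails. For each triple $\alpha=(\mathcal E,M,\eta)$ with $\eta\le1$, choose an offending vector $y$ and corresponding trimmings $g_{\alpha0},g_{\alpha1}$. Let $y_\alpha$ be the step function equal to $y_j/f_j$ on $E_j$.

Direct the triples by refining $\mathcal E$, increasing $M$ and decreasing $\eta$. Along a subnet, $y_\alpha$ converges weak\* to a positive functional $\nu$ on $L^\infty(F)$. For every measurable $C$ and both $i$, we also have $\int_Cg_{\alpha i}\,dF\to\nu(1_C)$.

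By the decomposition of Yosida and Hewitt (1952), $\nu(h)=\int hg\,dF+\nu'(h)$. Here $g\ge0$ is integrable, $\nu'$ is positive, and for each $\varepsilon>0$ there is a set $S$ with $F(S)<\varepsilon$ and $\nu'(1_{S^c})<\varepsilon$.

Fix $M_0$, and on $S$ replace $g_{\alpha i}$ by $g_{\alpha i}\wedge M_0$. Eventually the result is an $M_0$-trimming. For any fixed partition, the distance of its cell vector from that of $g$ has limit superior at most

$$\varepsilon+M_0\varepsilon+\int_Sg\,dF.$$

This tends to zero with $\varepsilon$. Hence $g\in K$, which proves (i).

In case (ii), fix $t>0$, and let $h=g+t$ off $S$ and $h=g+1/t$ on $S$. Since $\ln u\le u-1$,

$$\kappa-\eta\le E\ln y_\alpha\le E\ln h+E(y_\alpha/h)-1.$$

In the limit, $\kappa\le E\ln h+\varepsilon/t+t$. Letting $\varepsilon\to0$ and then $t\to0$ gives $\kappa\le\lambda(g)$, a contradiction.

Finally, the cell vector $y$ of any $g\in K$ is $\eta$-shared, and $\lambda(g)\le\ell(y)$ by Jensen's inequality. Thus $\lambda^\circ\le\kappa-\eta$. $\square$

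A set of small probability may carry much of the expectation of $Z_n^i$. The next lemma lets us discard such a set in a way that is compatible with adding an observation. Hereditary truncation sets of a similar kind were used for $U$-statistics by Latała and Zinn (2000).

LEMMA 2.2. *Given an integer $H$ and $0<\varepsilon<1$, there is a $\delta>0$ with the following property. Let $B_r\subset\mathcal X^r$, $1\le r\le H$, be symmetric measurable sets with $F^r(B_r)\le\delta$. Then there are symmetric measurable sets $G_r\subset\mathcal X^r-B_r$, with $G_0$ consisting of the empty tuple, such that*

(i) *every subtuple of a member of $G_r$ belongs to the corresponding $G_s$;*

(ii) *$F\{x':(x,x')\notin G_{r+1}\}\le\varepsilon$ for every $x\in G_r$, $r<H$.*

PROOF. For $x\in\mathcal X^r$, let $\beta(x)$ be the probability that $(x,X_{r+1},\dots,X_H)$ has a subtuple in some $B_s$. Put $t=\varepsilon2^{-H}$ and $\delta=2^{-H}t^{H+1}$. Define

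$$G_r=\{x:\beta(x_I)\le t^{H+1-|I|}\text{ for every }I\subset\{1,\dots,r\}\}.$$

The empty tuple qualifies, since $\beta(\emptyset)\le2^H\delta$. No member of $B_r$ does, since $\beta=1$ there. Property (i) is immediate.

For $x\in G_r$ and $r<H$, we have $E\beta(x_I,X)=\beta(x_I)$. Markov's inequality gives $F(\beta(x_I,X)>t^{H-|I|})\le t$. Summing over $I$ proves (ii). $\square$

Fix $w>0$, and consider the condition

$$F\big(e^{-w}Z_r^0\le Z_r^1\le e^wZ_r^0\ \text{ for all }r\le3m\big)\ge1-\delta.\tag{2.1}$$

For each $m$, take $\delta=\delta(m)$ from Lemma 2.2 with $H=3m$ and $\varepsilon=m^{-2}$. When (2.1) holds, apply that lemma to the sets on which the inequalities in (2.1) fail. Then $F^m(G_m)\ge1-1/m$.

For a partition $\mathcal E$ and a count vector $v$ with $r=|v|\le3m$, put $E^v=E_1^{v_1}\times\dots\times E_k^{v_k}$ and

$$A(v)=\int_{G_r\cap E^v}Z_r^0\,dF^r.\tag{2.2}$$

Thus $0\le A\le1$ and $A(0)=1$.

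To make sense of the gradient of $\ln A$, we touch it from above by a smooth function. The device comes from the theory of viscosity solutions (Crandall and Lions (1983)). Let $T=\{u\in[0,\infty)^k:|u|\le3\}$. Call a continuous function $\Phi$ on $T$ *admissible* if there is a continuous map $Y=(Y_1,\dots,Y_k)$ on $T$ such that $Y_j=0$ where $u_j=0$, and $\partial\Phi/\partial u_j=\ln Y_j$ where $u_j>0$.

LEMMA 2.3. *Fix $\mathcal E,M,\eta,w$ and an admissible $\Phi$. There is an $m_0$ such that the following holds for all $m\ge m_0$ and all priors satisfying (2.1). If $v$ maximizes $A(v)e^{-m\Phi(v/m)}$ over $|v|\le3m$, and $|v|\le2m$, then $Y(v/m)$ is $\eta$-shared.*

PROOF. Put

$$\alpha_j(\theta)=\int_{E_j}(q_\theta\wedge M)\,dF,\qquad \beta_j(\theta)=\int_{E_j}q_\theta\,dF,\qquad t=\eta/(4k).$$

The $\alpha_j$ and $\beta_j$ lie in $[0,1]$. Split each $\Theta_i$ into at most $J$ measurable classes on which each of them varies by at most $t$. The number $J$ depends only on $k$ and $\eta$.

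For a class $C\subset\Theta_i$, define $A_C$ as in (2.2), with $\int_C\prod q_\theta\,dP_i$ in place of $Z_r^0$. Evaluate $\alpha_j,\beta_j$ at a fixed member $\theta_C$ of $C$. With $e_j$ the $j$th unit vector, we have, for $|v'|<3m$,

$$(\alpha_j-t-Mm^{-2})^+A_C(v')\le A_C(v'+e_j)\le(\beta_j+t)A_C(v').\tag{2.3}$$

To see this, use symmetry to put the additional coordinate last, and integrate it out. The upper bound follows from Lemma 2.2(i). The lower bound follows from Lemma 2.2(ii) after replacing $q_\theta$ by $q_\theta\wedge M$ in that coordinate.

Let $v$ be a maximizer and $u=v/m$. Then $A(v)>0$. For either hypothesis, the sum of the $A_C$ lies between $e^{-w}A$ and $e^wA$. Hence each hypothesis has a class $C$ with $A_C(v)\ge e^{-w}A(v)/J$. For this class, maximality gives

$$A_C(v')\le Je^{2w}A_C(v)\exp\{m\Phi(v'/m)-m\Phi(u)\}\qquad(|v'|\le3m).\tag{2.4}$$

Let $s=\lfloor\sqrt m\rfloor$. Take $v'=v+se_j$, apply (2.3) $s$ times, and use the mean value theorem in (2.4). For some $u'$ within $s/m$ of $u$,

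$$\alpha_j-t-Mm^{-2}\le(Je^{2w})^{1/s}Y_j(u').$$

If $v_j\ge s$, the choice $v'=v-se_j$ similarly gives a $u''$ within $s/m$ of $u$ such that

$$Y_j(u'')\le(Je^{2w})^{1/s}(\beta_j+t).$$

If $v_j<s$, then $u$ is within $s/m$ of a zero of $Y_j$.

Since $Y$ is bounded and uniformly continuous, for large $m$ we obtain $\alpha_j-2t\le Y_j(u)\le\beta_j+2t$ for all $j$. Every point of $\prod[\alpha_j,\beta_j]$ is the cell vector of an $M$-trimming of $q_{\theta_C}$. Therefore $Y(u)$ is $\eta$-shared. $\square$

**3. Termination and exponential boundedness.** We now prove the main inequality. Only 1.1(a) and (b) are assumed.

THEOREM 3.1. (i) *If $K$ is empty, there are $c<\infty$ and $\rho<1$ such that $F(N>n)\le c\rho^n$ for all $n$.*

(ii) *For every real $\kappa>\lambda^\circ$, there are $c<\infty$ and $\rho<1$ such that*

$$F(N>n,\ Z_n^i\ge e^{n\kappa})\le c\rho^n\qquad(i=0,1;\ n\ge1).$$

*In both cases the constants are independent of the priors, and depend on the stopping bounds only through $b-a$.*

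REMARK. For simple hypotheses, $K_i$ consists of the single function $q_{\theta_i}$, and (i) is Stein's lemma.

The proof rests on a statement about a fixed number of observations.

LEMMA 3.2. *Fix $w>0$.*

(i) *If $K$ is empty, there is an $m$ for which no pair of priors satisfies (2.1).*

(ii) *If $\kappa>\lambda^\circ$, there is an $m$ for which every pair of priors satisfying (2.1) has $E(Z_m^0)^{1/m}\le e^\kappa$.*

PROOF. (i) Choose $\mathcal E,M,\eta$ by Lemma 2.1(i). The function $\Phi(u)=\sum u_j\ln(ku_j)$ is admissible and satisfies $\Phi(u)\ge|u|\ln|u|$. Since $A\le1=A(0)$, a maximizer in Lemma 2.3 has $\Phi(v/m)\le0$, and so $|v|\le m$. For large $m$, (2.1) would therefore produce an $\eta$-shared vector. None exists.

(ii) Choose a real $\kappa_0\in(\lambda^\circ,\kappa)$ and put $\gamma=(\kappa-\kappa_0)/2$. By Lemma 2.1(ii), choose $\mathcal E,M,\eta$ so that $\ell(y)<\kappa_0$ for all $\eta$-shared $y$.

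Let $f=(f_1,\dots,f_k)$, and let $\bar u$ be the Euclidean projection of $u\in T$ on the segment from $0$ to $f$. Since $f\cdot u\ge0$,

$$f\cdot(u-\bar u)\ge0.\tag{3.1}$$

Put

$$\Phi_0(u)=\sum u_j(\kappa_0+\ln f_j)+D\|u-\bar u\|_2^2.$$

On the set $\{u\in T:\Phi_0(u)\le-\gamma/2\}$, the norm $|u|$ is bounded away from zero independently of $D>0$, and $\|u-\bar u\|_2^2=O(1/D)$. We can therefore fix a large $D$ and $0<c_1<\min f_j$ so that, on this set, $|u|\le2$ and every $u_j\ge c_1$.

Define $\chi(t)=t\ln(t/c_1)-t+c_1$ for $t\le c_1$, and $\chi(t)=0$ for $t\ge c_1$. Then $\chi\ge0$, and $\Phi(u)=\Phi_0(u)+\sum\chi(u_j)$ is admissible. Let $U$ be a neighborhood of $f$ on which $D\|u-\bar u\|_2^2\le\gamma/2$ and every $u_j\ge c_1$.

We claim that, for large $m$, (2.1) implies

$$A(v)\le e^{m(\kappa_0+\gamma)}\prod f_j^{v_j}\qquad(|v|=m,\ v/m\in U).\tag{3.2}$$

Otherwise the maximum of $A(v)e^{-m\Phi(v/m)}$ exceeds $e^{m\gamma/2}$. Since $A\le1$, a maximizing point $u=v/m$ then has $\Phi_0(u)\le-\gamma/2$. Thus $|u|\le2$ and every $\chi'(u_j)=0$. Lemma 2.3 shows that $Y(u)$ is $\eta$-shared. But by (3.1),

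$$\ell(Y(u))=\kappa_0+2D\,f\cdot(u-\bar u)\ge\kappa_0.$$

This contradiction proves (3.2).

Let $\Omega$ be the event that $(X_1,\dots,X_m)\in G_m$ and the vector of relative cell frequencies lies in $U$. Summing (3.2) over sequences of cells gives $E(Z_m^0;\Omega)\le e^{m(\kappa_0+\gamma)}$. Since $EZ_m^0\le1$, Hölder's inequality yields

$$E(Z_m^0)^{1/m}\le e^{\kappa_0+\gamma}+F(\Omega^c)^{1-1/m}.$$

The last term tends to zero uniformly over priors satisfying (2.1). $\square$

PROOF OF THEOREM. Put $w=b-a$. On $(N>jm)$, both posterior distributions at time $jm$ are defined. Apply Lemma 3.2 with these as priors and with the subsequent observations as data. If they violate (2.1), then

$$F(N\le(j+3)m\mid X_1,\dots,X_{jm})>\delta.\tag{3.3}$$

If $K$ is empty, this always happens. Hence $F(N>3mr)\le(1-\delta)^r$, proving (i).

For (ii), by symmetry take $i=0$. If $\kappa>0$, Markov's inequality suffices. Otherwise choose $\lambda^\circ<\kappa_1<\kappa\le0$, and take $m$ from Lemma 3.2(ii) for $\kappa_1$. Call the index $j\ge0$ *active* if $N>jm$ and

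$$E\big[(Z^0_{(j+1)m}/Z^0_{jm})^{1/m}\mid X_1,\dots,X_{jm}\big]>e^{\kappa_1}.$$

At an active index, (3.3) holds. Let $R$ be the total number of active indices. Considering the first, fourth, seventh, … of them gives

$$F(R>3r)\le(1-\delta)^r.\tag{3.4}$$

Let $R_j$ count the active indices below $j$. By 1.1(b), $Z_n^0$ is a supermartingale, and hence so is $(Z_n^0)^{1/m}$. Together with the definition of an active index, this shows that

$$(Z^0_{jm})^{1/m}e^{-\kappa_1(j-R_j)}1_{(N>jm)}$$

is a supermartingale in $j$. Consequently, for $jm\le n<(j+1)m$,

$$E\big[(Z_n^0)^{1/m}e^{-\kappa_1(j-R_j)};\,N>n\big]\le1.$$

Choose $\varepsilon>0$ with $\kappa_1(1-\varepsilon)<\kappa$. By Markov's inequality,

$$F(N>n,\ Z_n^0\ge e^{n\kappa},\ R\le\varepsilon j)\le\exp\{\kappa_1(1-\varepsilon)j-\kappa(j+1)\}.$$

This and (3.4) prove (ii). $\square$

For given priors, Theorem 3.1 reduces termination to a lower bound on just one of the integrals in (1.1).

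THEOREM 3.3. *Suppose that, for at least one $i$, there is a set $B\subset\Theta_i$ with $P_i(B)>0$ on which $\lambda(\theta)>\lambda^\circ$. Then, for all stopping bounds:*

(i) *$EN<\infty$.*

(ii) *If $r\ge1$ and $E[l(X|\theta)^-]^r<\infty$ for $\theta\in B$, then $EN^r<\infty$.*

(iii) *If $l(X|\theta)^-$ is exponentially bounded for $\theta\in B$, then $N$ is exponentially bounded.*

PROOF. Since $El^+\le1$ and $\lambda>-\infty$ on $B$, statement (i) is the case $r=1$ of (ii).

Shrink $B$, keeping its measure positive, so that $\lambda\ge\kappa_2$ on $B$ for some real $\kappa_2>\lambda^\circ$. Arrange also that $E(l^-)^r$, or $Ee^{tl^-}$ for a fixed $t>0$, is bounded on $B$. Put

$$\xi(x)=P_i(B)^{-1}\int_Bl(x|\theta)\,dP_i.$$

Then $\kappa_2\le E\xi<\infty$, and Jensen's inequality gives $\xi^-$ the assumed integrability. Choose $\lambda^\circ<\kappa<\kappa_1<\kappa_2$ and let $S_n=\sum_1^n(\xi(X_j)-\kappa_1)$. This walk has positive drift. Again by Jensen's inequality,

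$$Z_n^i\ge P_i(B)e^{n\kappa_1+S_n}.$$

Theorem 3.1 therefore gives

$$F(N>n,\ S_n>0)\le c\rho^n.\tag{3.5}$$

Under (iii), $F(S_n\le0)$ also decreases exponentially, by Chernoff's bound. This proves (iii).

For (ii), let $0=\tau_0<\tau_1<\cdots$ be the strict ascending ladder epochs of $S_n$. For a walk with finite positive drift, the first passage time above a nonnegative level has a finite $r$th moment if and only if the negative part of a step does (Gut (1974)). Thus $E\tau_1^r<\infty$.

Since $\tau_j\ge j$, (3.5) gives $F(N>\tau_j)\le c\rho^j/(1-\rho)$. Moreover,

$$N\le\sum_{j\ge0}(\tau_{j+1}-\tau_j)1_{(N>\tau_j)},$$

and the two factors in each term are independent. Hence

$$\|N\|_r\le\|\tau_1\|_r\sum_jF(N>\tau_j)^{1/r}<\infty.\qquad\square$$

REMARK. The order of the moment in (ii) is the right one. Let hypothesis 0 consist of a function $g$ that is a positive constant after normalization. Let hypothesis 1 give equal weight to $g$ and $q$, with $\lambda(q)>\lambda(g)$. If $a<-\ln2$, then $N$ is a first passage time of the walk with steps $\ln(q/g)$. By Gut's theorem, $EN^r<\infty$ only if $E[(\ln q)^-]^r<\infty$.

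REMARK. Prior null sets may be deleted before $K$ is computed. Theorem 3.3 also extends to $\sigma$-finite priors if testing begins at a fixed time $s$ and both $(\ln Z_s^i)^+$ are exponentially bounded. Indeed, apply Theorem 3.1 to the posteriors at time $s$ with a slightly smaller $\kappa$. Uniformity in the priors gives (1.2), apart from a term $F(\ln Z_s^i>\varepsilon n)$, which decreases exponentially. Then take $B$ of finite measure.

**4. Special structures.** The closure is easily found for two large classes of models. Call a parameter set $A$ *uniformly integrable* if $\{q_\theta:\theta\in A\}$ is uniformly integrable under $F$. This includes any model with a pointwise bounded likelihood, normalized by $1/(1+h)$ as in 1.1(b).

PROPOSITION 4.1. *If $A$ is uniformly integrable, $K(A)$ is the weak closure of $\{q_\theta:\theta\in A\}$ in $L^1(F)$.*

PROOF. An $M$-trimming of $q_\theta$ is within $\sup_AE(q_\theta-M)^+$ of $q_\theta$ in norm, and this tends to zero. On bounded subsets of $L^1(F)$, integrals over sets generate the weak topology. $\square$

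Call $A$ *continuous* if it is a dense subset of a compact metric space $\bar A$ and the following two conditions hold. First, for almost every $x$, $q_\theta(x)$ is continuous on $A$. Second, for each $t\in\bar A-A$, the finite limit $q_t(x)=\lim_{\theta\to t}q_\theta(x)$ exists for almost every $x$. The second exceptional set may depend on $t$, so the likelihood may be unbounded.

PROPOSITION 4.2. *If $A$ is continuous, $K(A)=\{q_t:t\in\bar A\}$.*

PROOF. Let $\theta_n\to t$. By Fatou's lemma, $q_t$ is integrable. The $M$-trimmings $q_{\theta_n}\wedge(M\vee q_t)$ converge to $q_t$ in $L^1(F)$, so $q_t\in K(A)$.

Conversely, let $g\in K(A)$. By compactness and the rule for unions, there is a $t$ such that $g\in K(A\cap V)$ for every neighborhood $V$ of $t$. Given $\varepsilon>0$, choose $V$, $M$ and a set $S$ with $F(S)<\varepsilon$ so that, off $S$,

$$|q_\theta-q_t|\le\varepsilon\quad\text{and}\quad q_\theta\le M\qquad(\theta\in A\cap V).$$

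The suprema involved are measurable, by continuity and separability. Off $S$, an $M$-trimming of $q_\theta$ equals $q_\theta$. Hence $|g-q_t|\le\varepsilon$ almost everywhere off $S$, and so $g=q_t$. $\square$

For these models, the threshold $\lambda^\circ$ cannot be lowered.

PROPOSITION 4.3. *Let each $\Theta_i$ be uniformly integrable or continuous, and let $g\in K$ be positive a.e. For every $n$ and $\varepsilon>0$, there are finitely supported priors such that, with probability at least $1-\varepsilon$,*

$$\Big|\ln Z_r^i-\sum_{j\le r}\ln g(X_j)\Big|<\varepsilon\qquad(r\le n;\ i=0,1).$$

*Consequently, for such models the conclusion of Theorem 3.1(ii) is false for every $\kappa<\lambda^\circ$.*

PROOF. It suffices to approximate $\prod_1^rg(X_j)$ in probability, simultaneously for $r\le n$. In the continuous case, use point masses and Proposition 4.2.

In the uniformly integrable case, the Dunford–Pettis and Eberlein–Šmulian theorems give a sequence $q_{\theta_j}\to g$ weakly. The tensor powers $q_{\theta_j}^{\otimes r}$ are uniformly integrable, and their integrals converge on rectangles. They therefore converge weakly to $g^{\otimes r}$. Mazur's theorem in $\bigoplus_{r\le n}L^1(F^r)$ supplies convex combinations converging in norm.

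For the last assertion, take $g\in K$ with $\lambda(g)>\kappa$. By the law of large numbers, the supremum over priors of the left side of (1.2) tends to one. $\square$

Theorem 3.1(i) and Proposition 4.3 give an exact composite form of Stein's lemma.

COROLLARY 4.4. *Let each $\Theta_i$ be uniformly integrable or continuous, and let every member of $K_0$ be positive a.e. Then $F(N>n)$ has an exponential bound that is uniform in the priors if and only if $K_0$ and $K_1$ are disjoint.*

**5. Obstructive distributions.** Theorem 3.3 leaves open the case in which the best fit is common to the two hypotheses. We resolve it under the following conditions, imposed for $i=0,1$.

ASSUMPTIONS 5.1. (a) $\Theta_i\subset R^{d_i}$ has an interior point $\theta_i$ near which $P_i$ has a positive continuous density. Its value at $\theta_i$ is $h_i$. The case $d_i=0$ means a simple hypothesis, with $h_i=1$.

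(b) On a ball about $\theta_i$, $l(x|\cdot)$ is three times continuously differentiable for almost every $x$. There $l$ and its derivatives of order at most three are bounded in absolute value by a function $H(x)$, with $H(X)$ exponentially bounded.

(c) For every ball $U$ about $\theta_i$, each $g\in K(\Theta_i-U)$ has $\lambda(g)<\lambda(\theta_i)$.

(d) The matrix $J_i=-\nabla^2\lambda(\theta_i)$ and the covariance matrix of the score $s_i=\nabla l(X|\theta_i)$ are nonsingular.

For a continuous model, (c) holds if $\theta_i$ is the unique maximizer of $\lambda$ on the compactified parameter space. In general, (b)–(d) imply that $Es_i=0$ and that $J_i$ is positive definite.

Label the hypotheses so that $d=d_1-d_0\ge0$. Write $(s_0,s_1)$ as an injective linear image of a vector $\zeta\in R^k$ with mean zero and identity covariance. After a rotation,

$$s_1'J_1^{-1}s_1-s_0'J_0^{-1}s_0=Q(\zeta),\qquad Q(z)=\sum_{j=1}^k\omega_jz_j^2.$$

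Up to a sign convention, these are the weights in Vuong's (1989) limit law for likelihood ratios. If $d>0$, some $\omega_j$ is positive, because the two nonnegative forms on the left have ranks $d_1>d_0$. Put

$$c_0=\ln(h_1/h_0)+\tfrac d2\ln2\pi-\tfrac12\ln(\det J_1/\det J_0).$$

From now on $|\cdot|$ is the Euclidean norm. For open $D\subset R^k$, let $\gamma(D)$ be the infimum of $\frac12\int|\nabla\phi|^2/\int\phi^2$ over nonzero $\phi\in C_c^\infty(D)$, with both integrals taken under the standard normal law.

THEOREM 5.2. *Let Assumptions 5.1 hold. If $F(q_{\theta_0}\ne q_{\theta_1})>0$, then $N$ is exponentially bounded for all stopping bounds. Otherwise $F$ is obstructive, and there is a $w_0$ such that the following hold whenever $a<-w_0$ and $b>w_0$.*

(i) *If $d>0$, then $\ln F(N>n)\sim-\Gamma\ln^2n$, where*

$$\Gamma=d\min_{\omega_j>0}\Big\{\frac{\pi^2\omega_j}{4(b-a)^2}+\frac1{16\omega_j}\Big\}.$$

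(ii) *If $d=0$ and $Q\ne0$, then $\ln F(N>n)\sim-\gamma(D)\ln n$, where $D=\{z:a<\frac12Q(z)+c_0<b\}$ and $0<\gamma(D)<\infty$.*

(iii) *If $d=0$ and $Q=0$, then $F(N=\infty)>0$.*

REMARK. Polynomial tails for square-root boundaries go back to Breiman (1967). For smooth functions of a sample mean, the order $\ln^2n$ occurs in Lai and Wijsman (1979). Here no sufficient statistic is required, and the constant is determined.

We first replace $L_n$ by a diffusion. For a standard Brownian motion $B$ in $R^k$, let $V(\tau)=e^{-\tau/2}B(e^\tau)$. This is a stationary process with generator $\frac12\Delta-\frac12z\cdot\nabla$. Put

$$\Lambda(\tau)=\tfrac12Q(V(\tau))-\tfrac12d\tau+c_0,\qquad\tau_j=j\ln2.$$

LEMMA 5.3. *Suppose Assumptions 5.1 hold and $q_{\theta_0}=q_{\theta_1}$ a.e. On an enlarged probability space, $B$ can be chosen so that its increments after each time $2^j$ are independent of the data and of $B$ up to that time, and so that, for some $\varepsilon_j\to0$ and all large $j$,*

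$$r_j:=F\Big(\sup_{2^j\le t\le2^{j+1}}|L_{\lfloor t\rfloor}-\Lambda(\ln t)|>\varepsilon_j\Big)\le\exp(-2^{j/10}).\tag{5.1}$$

PROOF. Fix $i$ and a small ball $U$ about $\theta_i$. If $P_i(\Theta_i-U)>0$, apply Theorem 3.1 with both hypotheses equal to $\Theta_i-U$, carrying the same normalized prior. That test continues as long as its marginal likelihood is positive. By (c) and Lemma 2.1, there is a $\kappa<\lambda(\theta_i)$ such that the contribution of $\Theta_i-U$ to $Z_n^i$ is at most $e^{n\kappa}$, except with exponentially small probability. By (b), this contribution is exponentially smaller than $\prod q_{\theta_i}(X_j)$, with a similar exception.

Let $S_n$ be the sum of the scores for hypothesis $i$. By Bernstein's inequality, except with probability $O(e^{-cn^{1/5}})$, the following hold: $|S_n|\le n^{3/5}$; the summed Hessian at $\theta_i$ is within $n^{3/5}$ of $-nJ_i$; and $\sum H(X_j)\le Cn$. For $\theta_i+u\in U$, the log likelihood relative to $\theta_i$ is then

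$$u'S_n-\tfrac n2u'J_iu+O(n^{3/5}|u|^2+n|u|^3).$$

For $|u|\le C'n^{-2/5}$, the remainder is $O(n^{-1/5})$. On the rest of $U$, the whole expression is at most $-cn^{1/5}$, provided $C'$ is large and $U$ is small. Integration gives, uniformly on these events,

$$Z_n^i=(1+o(1))\,h_i\Big(\frac{2\pi}n\Big)^{d_i/2}(\det J_i)^{-1/2}\exp\Big(\frac{S_n'J_i^{-1}S_n}{2n}\Big)\prod_{j=1}^nq_{\theta_i}(X_j).$$

With $W_n=\zeta_1+\dots+\zeta_n$, it follows that

$$L_n=Q(W_n)/(2n)-\tfrac d2\ln n+c_0+o(1).$$

By Zaitsev (1998), for exponentially bounded i.i.d. vectors with mean zero and identity covariance, there is a $C$ such that for each $n$ some coupling satisfies

$$F\Big(\max_{m\le n}|W_m-B(m)|>C\ln(n+1)+x\Big)\le e^{-x/C}\qquad(x\ge0).$$

Use this coupling independently on the dyadic blocks. This gives the stated independence. Except with probability $\exp(-c2^{j/5}/j)$, we have $|W_{\lfloor t\rfloor}-B(t)|\le2^{j/5}$ and $|B(t)|\le2^{3j/5}$ throughout $2^j\le t\le2^{j+1}$. On this event, $Q(W_{\lfloor t\rfloor})/\lfloor t\rfloor-Q(B(t))/t$ tends to zero uniformly. This proves (5.1). $\square$

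PROOF OF THEOREM. Suppose $g\in K_i$ and $\lambda(g)\ge\lambda(\theta_i)$. By (c), $g\in K(U)$ for every small closed ball $U$ about $\theta_i$. Proposition 4.2 then gives $g=q_{\theta_i}$. If $q_{\theta_0}$ and $q_{\theta_1}$ differ, Lemma 2.1 therefore yields $\lambda^\circ<\max_i\lambda(\theta_i)$. Theorem 3.3(iii) applies to a small ball about a $\theta_i$ attaining this maximum.

Assume henceforth that the two functions agree. Each $L_n$ is a.s. finite. In case (iii), (5.1) and the Borel–Cantelli lemma give $L_n\to c_0$ a.s. Thus $\sup|L_n|<\infty$ a.s., which proves (iii).

*Upper bounds.* Fix $\varepsilon>0$. Apart from an event of probability at most $\exp(-n^c)$, for some $c>0$ and large $n$, the event $N>n$ implies

$$a-\varepsilon<\Lambda(\tau)<b+\varepsilon\qquad(\varepsilon\ln n\le\tau\le\ln n).\tag{5.2}$$

In case (i), put $\alpha=\pi/(b-a+4\varepsilon)$ and

$$u(\tau,z)=e^{|z|^2/4}\cos\big(\alpha[\tfrac12Q(z)-\tfrac12d\tau+c_0-\tfrac12(a+b)]\big).$$

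Inside the band (5.2), the cosine is bounded away from zero and $Q(z)=d\tau+O(1)$. Direct differentiation gives, there,

$$(\partial_\tau+\tfrac12\Delta-\tfrac12z\cdot\nabla)u\le\Big[C-\sum_j\Big(\frac18+\frac{\alpha^2\omega_j^2}2\Big)z_j^2\Big]u\le(C'-\beta d\tau)u,$$

where $\beta=\min_{\omega_j>0}\{1/(8\omega_j)+\alpha^2\omega_j/2\}$.

Thus $u(\tau,V(\tau))\exp(\beta d\tau^2/2-C'\tau)$, started inside the band and stopped on leaving it, is a nonnegative supermartingale. Since $Ee^{|V|^2/4}<\infty$, the probability of (5.2) is at most

$$\exp\{-\tfrac12\beta d(1-\varepsilon^2)\ln^2n+O(\ln n)\}.$$

As $\varepsilon\to0$, $\beta d/2\to\Gamma$.

In case (ii), take $w_0>|c_0|$, so that $D$ is star-shaped about zero. Then (5.2) confines $V$ to $sD$, where $s\downarrow1$ as $\varepsilon\to0$. By stationarity and the spectral theorem for the killed process, its probability is at most $\exp\{-\gamma(sD)(1-\varepsilon)\ln n\}$.

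The substitution $\phi=e^{|z|^2/4}\psi$ gives

$$\gamma(D)+\frac k4=\inf_\psi\frac{\int(\frac12|\nabla\psi|^2+\frac18|z|^2\psi^2)\,dz}{\int\psi^2\,dz}.$$

Rescaling shows that $\gamma(sD)+k/4\ge s^{-2}(\gamma(D)+k/4)$, so $\gamma(sD)\to\gamma(D)$. Also, $\gamma(D)$ is finite because $D$ is nonempty and open. It is positive by the Gaussian Poincaré inequality, because $D^c$ has positive normal measure.

*Lower bounds.* We use target sets $C_j\subset R^k$, specified below. Let $p_j$ be the infimum, over starting points $V(\tau_j)\in C_j$, of the probability that

$$a+\varepsilon_j<\Lambda<b-\varepsilon_j\ \text{ on }[\tau_j,\tau_{j+1}],\qquad V(\tau_{j+1})\in C_j.$$

Put $A_j=F(N>2^j,\ V(\tau_j)\in C_j)$. Lemma 5.3 gives $A_{j+1}\ge p_jA_j-r_j$, and hence

$$A_n\ge\Big(\prod_{j=j_0}^{n-1}p_j\Big)\Big(A_{j_0}-\sum_{j\ge j_0}\frac{r_j}{p_{j_0}\cdots p_j}\Big).\tag{5.3}$$

For our targets, and one fixed pair of stopping bounds, both $p_j$ and $F(V(\tau_j)\in C_j)$ will be at least $e^{-Cj}$ for large $j$. Widening the bounds only increases $p_j$. By (5.1), we can therefore fix $j_0$ so that the sum in (5.3) is at most $\frac14F(V(\tau_{j_0})\in C_{j_0})$ for all wider bounds.

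Next choose $w_0$ so large that $A_{j_0}\ge\frac12F(V(\tau_{j_0})\in C_{j_0})$. This is possible because the first $2^{j_0}$ values of $L_n$ are finite. For $a<-w_0$ and $b>w_0$, we obtain

$$A_n\ge c\prod_{j=j_0}^{n-1}p_j,\qquad c>0.\tag{5.4}$$

In case (i), let $\omega=\omega_1$ be any one of the positive weights. Put $\psi(\tau)=((d\tau-2c_0)/\omega)^{1/2}$ and $\sigma_j=(d\omega\tau_j)^{1/2}$. For large $j$, take

$$C_j=\{z:\sigma_j|z_1-\psi(\tau_j)|\le1,\ |z_h|\le j^{-1/4}\text{ for }h\ge2\}.$$

Its normal measure is at least $e^{-Cj}$.

Let $a\le-2$, $b\ge2$ and $0<\varepsilon<1$, and write $x=V_1-\psi$. Consider paths starting in $C_j$ for which

- $\sigma_jx\in(a+\varepsilon,b-\varepsilon)$ throughout the block, and $\sigma_j|x|\le\frac12$ at its end;
- for $h\ge2$, $|V_h|<2j^{-1/4}$ throughout the block, and $|V_h|\le\frac12j^{-1/4}$ at its end.

On these paths, $\Lambda=\sigma_jx+o(1)$. For large $j$ they therefore meet the requirements defining $p_j$.

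By Girsanov's formula, the law of $V$ on the block has density

$$\exp\Big\{\frac{|V(\tau_j)|^2-|V(\tau_{j+1})|^2}4+\int_{\tau_j}^{\tau_{j+1}}\Big(\frac k4-\frac{|V|^2}8\Big)\Big\}$$

relative to Brownian motion. On our paths, $|V|^2=d\tau_j/\omega+O(1)$, so this density is $\exp\{-d\tau_j\ln2/(8\omega)+O(1)\}$. Subtracting $\psi$ from the first coordinate introduces a Cameron–Martin factor, which is $1+o(1)$ on these paths by integration by parts.

Now use the eigenfunction expansion for Brownian motion in an interval of length $w$. Starting in a fixed compact subinterval, the motion stays inside for time $t\ge1$ and ends in a fixed subinterval with probability at least $c\exp\{-\pi^2t/(2w^2)\}$. Applying this to each coordinate gives

$$-\ln p_j\le d\tau_j\ln2\,\Big[\frac{\pi^2\omega}{2(b-a-2\varepsilon)^2}+\frac1{8\omega}\Big]+O(j^{1/2}).$$

In particular, $p_j\ge e^{-Cj}$, as required above. Choose $w_0$ to serve for all the positive weights. Summing in (5.4), letting $\varepsilon\to0$ and choosing the best weight gives

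$$\liminf_n\ \tau_n^{-2}\ln F(N>2^n)\ge-\Gamma.$$

Monotonicity handles the intermediate sample sizes, proving (i).

In case (ii), let every $C_j$ be the closed unit ball. For wide stopping bounds, $D$ contains the closed ball of radius two, and $p_j\ge p>0$ for large $j$. Hence (5.4) gives $A_j\ge cp^j$.

Take a bounded, smooth, connected open set $D'$ that contains the closed unit ball and has closure in $D$. Let $\phi$ be the principal Dirichlet eigenfunction of the generator on $D'$, extended by zero and scaled so that $0\le\phi\le1$. Put $A_j'=E[\phi(V(\tau_j));N>2^j]$. For large $j$,

$$A'_{j+1}\ge2^{-\gamma(D')}A'_j-r_j,\qquad A_j'\ge c'p^j.$$

Iterating as in (5.3) from a sufficiently large index gives $A_j'\ge c''2^{-j\gamma(D')}$. Finally, $\gamma(D')\downarrow\gamma(D)$ as $D'$ exhausts $D$. This proves (ii). $\square$

**6. Examples.** In the first two examples, $F$ has a bounded Lebesgue density, and $p^*$ is the reciprocal of the bound.

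Compactify the location/scale half-plane by adding the line $\sigma=0$ and a point at infinity. Let $\varphi$ be a continuous density with $|z|\varphi(z)\to0$ as $|z|\to\infty$. At each added point, $\sigma^{-1}\varphi((x-\xi)/\sigma)$ tends to zero for almost every $x$. By Proposition 4.2, the closure of such a family consists of the family and the zero function.

I. *Separate families.* Let hypothesis 0 be the Cauchy location/scale family, for which Berk (1970a) could not verify his consistency assumptions. Let hypothesis 1 consist of normal mixtures with a fixed number of components and unrestricted means and variances. Both priors are arbitrary probability measures.

Compactifying each component shows that $K_1$ consists of normal mixtures of total mass at most one, multiplied by $p^*$. By analyticity, such a mixture cannot agree with a Cauchy density on a set of positive measure. Thus $K=\{0\}$ and $\lambda^\circ=-\infty$.

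Apply Theorem 3.3 with $B=\Theta_0$. Then $EN<\infty$ if $E\ln^+|X|<\infty$, and $N$ is exponentially bounded if $E|X|^r<\infty$ for some $r>0$. The mixture likelihood is unbounded, its logarithm need not be integrable, and the two hypotheses may fit equally well.

II. *Nested families.* Test $\mathcal N(0,\sigma^2)$ against $\mathcal N(\xi,\sigma^2)$, using proper priors with positive continuous densities. If $X^2$ is exponentially bounded, Assumptions 5.1 hold.

If $EX\ne0$, the best-fitting densities differ, and $N$ is exponentially bounded. If $EX=0$, then $d=1$, $J_1$ is diagonal, and the scale scores cancel in $Q$. The only nonzero weight is $\omega=1$. For sufficiently wide stopping bounds,

$$\ln F(N>n)\sim-\Big(\frac1{16}+\frac{\pi^2}{4(b-a)^2}\Big)\ln^2n.$$

The constant depends neither on the priors nor on whether the data are normal.

III. *Nonparametric hypotheses.* Among Lebesgue densities on $[0,1]$ bounded by $M$, test mean at most $\frac12-\varepsilon$ against mean at least $\frac12+\varepsilon$. Let $F$ be any distribution on $[0,1]$ that dominates Lebesgue measure, and take $p^*=1/M$.

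On uniformly bounded sets of functions, the functional $g\mapsto\int_0^1xg(x)\,dx$ is continuous for the weak topology of $L^1(F)$. Proposition 4.1 therefore shows that $K$ is empty. By Theorem 3.1, a single exponential bound for $N$ holds for every pair of proper priors.
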